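\documentclass[a4paper,12pt]{article}
\usepackage[hmargin=2.54cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{\bf Correlations Between Distant Eigenvalue Gaps of the Circular $\beta$-Ensemble, Its Dyson Brownian Motion and the Sine$_\beta$ Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we find the leading dependence between two distant blocks of eigenvalue gaps, for every $\beta>0$ and every fixed block length. In the Sine$_\beta$ process, any two bounded measurable functions $F,G$ of blocks that are $k$ labels apart have covariance $-D(F)D(G)/(\beta\pi^2k^2)+\mathcal O(k^{-2-\gamma})$, where $\gamma>0$ and $D(F)$ is the derivative of $\E F$ under a dilation of the gaps. Thus the first correction to independence has rank one, and it gives the mixing rate of two blocks with its constant. For the circular $\beta$-ensemble we prove the corresponding formula uniformly in the matrix size and at all distances. For its stationary Dyson Brownian motion we prove a version in space and time, which gives the exact $t^{-2}$ term in the relaxation of every such function.
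\end{abstract}

\section{Introduction}

The aim of this paper is to describe how eigenvalue gaps depend on each other when many eigenvalues lie between them. We treat three models at an arbitrary inverse temperature $\beta>0$: the circular ensemble, its stationary Dyson Brownian motion, and the Sine$_\beta$ process. We ask two questions. How fast does the joint law of two blocks of gaps, $k$ labels apart, approach the product of its marginals? After rescaling, what is the limit of the difference?

Gaps have long been expected to be anti-correlated. Shi and Jiang \cite{SJ} appeal to this belief to explain why the smallest gaps are asymptotically Poisson (see \cite{BB} for $\beta=2$, and \cite{Xu} for the circular ensemble at all $\beta$). Its classical quantitative form is a conjecture of Dyson, recorded in \cite{Od}: gaps of mean one should satisfy $\Cov(s_0,s_k)\sim-1/(\beta\pi^2k^2)$. For $\beta=2$, Riser, Tian and Kanzieper \cite{RTK} derived this formula and corrections to it from a Painlev\'e representation; see also \cite{TRK}. A covariance, however, is only one moment of the joint law.

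For more general observables, the earlier results are mostly upper bounds. Erd\H{o}s and Yau \cite{EY} obtained decorrelation by a small power for $\beta\ge1$, from H\"older regularity of the Helffer--Sj\"ostrand equation. Bourgade \cite{Bo} bounded the relaxation of gaps under Dyson Brownian motion at the optimal rate, up to a factor $n^\epsilon$. Boursier \cite{Br} treated the decay of gap correlations in long-range Riesz gases, a family that excludes the logarithmic gas. For Sine$_\beta$, Dumaz and Malvy \cite{DM} proved polynomial decay of correlations with non-optimal exponents. The pair correlation function is better understood: see Qu and Valk\'o \cite{QV}, who also report that Assiotis has identified its leading term. These works on Sine$_\beta$ prescribe the distance between the points in space. When the distance between labels is prescribed, correlation functions of all orders are involved.

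We show that a block of gaps interacts with distant gaps, to leading order, through a single number: its response to a change of the density. This is what Haldane's harmonic fluid picture \cite{Ha} suggests. It is also an analogue of the long-time asymptotics proved in \cite{JLQY} for zero-range processes.

There are two main difficulties. The first is precision. We have to replace a general observable by a multiple of one gap, with an error smaller than an effect of size $k^{-2}$. This needs more than Lipschitz regularity for the Helffer--Sj\"ostrand equation, whose coefficients are random and singular. Our remedy is an exact observation: the gradient of any function in the low spectrum of the generator is a \emph{band-limited} function sampled at the eigenvalues.

The second difficulty is the long range of the interaction. Its Hessian already decays like $k^{-2}$, so an estimate on absolute values cannot show that short times are negligible. We gain a further power from translation invariance, in a weighted energy estimate. The weight vanishes on the block, and for this reason the observables need no smoothness.

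Subsections 1.1 to 1.3 state the results for the three models. Section 2 explains the method, Sections 3 to 5 contain the proofs, and Section 6 concludes.

\subsection{The Circular $\beta$-Ensemble}

The circular $\beta$-ensemble consists of $n$ points on the unit circle with density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. Write $z_j=e^{2\pi\ii x_j/n}$, where $(x_j)_{j\in\mathbb Z}$ is increasing, $x_{j+n}=x_j+n$, and the label $0$ is given to a uniformly chosen point. The gaps $s_j=x_{j+1}-x_j$ have mean one. On the simplex $s_0+\dots+s_{n-1}=n$ their density is proportional to
\begin{equation}\label{density}
\prod_{0\le i<j<n}\sin^\beta\frac{\pi(x_j-x_i)}{n}.
\end{equation}
It is invariant under the shift $(\tau s)_j=s_{j+1}$.

Fix $d\ge1$ and let $n\ge2d$. A \emph{local observable} is a bounded real Borel function $F(s_0,\dots,s_{d-1})$. If $p_d$ is the density of $(s_0,\dots,s_{d-1})$, then $\operatorname{div}(s\,p_d)$ is integrable (see \eqref{score}). We define
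\begin{equation}\label{defD}
D(F):=-\int F\operatorname{div}(s\,p_d)\,ds=\frac{d}{dr}\Big|_{r=1}\E F(rs_0,\dots,rs_{d-1}).
\end{equation}
For smooth $F$ this is $\E\sum_{j<d}s_j\,\partial F/\partial s_j$. Throughout the paper, $\gamma=1/2000$.

\begin{theorem}\label{thm1}
For every $\beta>0$ and $d\ge1$ there is a constant $C=C(\beta,d)$ with the following property. For all $n\ge2d$, all $1\le k\le n/2$ and all local observables $F,G$, we have $|D(F)|\le C\|F\|_\infty$ and
\[
\biggl|\Cov(F,G\circ\tau^k)+\frac{D(F)D(G)}{\beta n^2\sin^2(\pi k/n)}\biggr|\le\frac{C\|F\|_\infty\|G\|_\infty}{k^{2+\gamma}}.
\]
\end{theorem}

If $F$ and $G$ are nondecreasing, then $D(F),D(G)\ge0$. So the leading term has the sign that anti-correlation predicts.

\begin{remark}
The gaps have exponential tails, uniformly in $n$ (Lemma \ref{rigid}). A smooth cutoff at height $\log^2(2+k)$ therefore extends the formula to fixed $C^1$ functions $F,G$ that grow polynomially together with their gradients. The error is then $\mathcal O(k^{-2-\gamma/2})$. Dyson's formula is the case $F=G=s_0$.
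\end{remark}

\subsection{The Dyson Brownian Motion}

Put $\kappa(x)=\frac\pi n\cot\frac{\pi x}n$ and $b_j=\beta\sum_{i\ne j}\kappa(x_j-x_i)$, with labels taken modulo $n$. The circular Dyson Brownian motion is $dx_j=\sqrt2\,dB_j+b_j\,dt$, with reflection at collisions when $\beta<1$. On functions of the gaps its generator is
\[
L=\sum_j(\partial_j^2+b_j\partial_j),\qquad \partial_j=\frac{\partial}{\partial x_j}=\frac{\partial}{\partial s_{j-1}}-\frac{\partial}{\partial s_j}.
\]
To be precise, $P_t=e^{tL}$ is the symmetric Markov semigroup of the closure of the form $\E|\nabla f|^2=\E\sum_j(\partial_jf)^2$, defined first for Lipschitz $f$. It commutes with $\tau$. Let
\[
\mathcal C(t,k)=\Cov\bigl(F,P_t(G\circ\tau^k)\bigr),\qquad
\Gamma_n(t,k)=\frac1{\beta n^2}\,\Re\,\frac{1}{\sinh^2\bigl(\pi(\pi\beta t+\ii k)/n\bigr)}.
\]
Thus $\mathcal C(t,k)$ is the stationary covariance of two blocks separated by $k$ labels and by time $t$.

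\begin{theorem}\label{thm2}
For every $\beta>0$ and $d\ge1$ there is $C=C(\beta,d)$ such that, for all $n\ge2d$, $|k|\le n/2$ and $t\ge0$ with $t+|k|\ge1$, and all local observables $F,G$,
\[
\bigl|\mathcal C(t,k)-D(F)D(G)\,\Gamma_n(t,k)\bigr|\le\frac{C\|F\|_\infty\|G\|_\infty}{(t+|k|)^{2+\gamma}}.
\]
\end{theorem}

\begin{corollary}\label{cor1}
If $t\to\infty$ and $t/n\to0$, then uniformly over local observables with $\|F\|_\infty\le1$,
\[
\operatorname{Var}(P_tF)=\frac{D(F)^2+o(1)}{4\pi^4\beta^3t^2}.
\]
\end{corollary}

\subsection{The Sine$_\beta$ Process}

As $n\to\infty$, the point process $\{x_j\}$ converges in law to the Sine$_\beta$ process, normalized to have intensity one \cite{KS,Na}. Let $(s_j)_{j\in\mathbb Z}$ now be the gaps of this process under its Palm measure, and let $p_d$ be the density of $d$ consecutive gaps.

\begin{theorem}\label{thm3}
For every $\beta>0$ and $d\ge1$, the function $\operatorname{div}(s\,p_d)$ is integrable, so that \eqref{defD} defines $D$. For all $k\ge1$ and all local observables $F,G$,
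\[
\biggl|\Cov(F,G\circ\tau^k)+\frac{D(F)D(G)}{\beta\pi^2k^2}\biggr|\le\frac{C(\beta,d)\|F\|_\infty\|G\|_\infty}{k^{2+\gamma}}.
\]
\end{theorem}

\begin{corollary}\label{cor2}
For the gaps of Sine$_\beta$, with $\beta$ and $d$ fixed, the following hold.
\begin{enumerate}
\item Uniformly in $x,y>0$,
\[
\Pp(s_0\le x,\,s_k\le y)=\Pp(s_0\le x)\,\Pp(s_0\le y)-\frac{xp_1(x)\,yp_1(y)}{\beta\pi^2k^2}+\mathcal O(k^{-2-\gamma}).
\]
\item Let $A$ range over events determined by $s_0,\dots,s_{d-1}$, and $B$ over events determined by $s_k,\dots,s_{k+d-1}$. Then
\[
\lim_{k\to\infty}k^2\sup_{A,B}|\Pp(A\cap B)-\Pp(A)\Pp(B)|=\frac{\|\operatorname{div}(s\,p_d)\|_{L^1}^2}{4\beta\pi^2}>0.
\]
\item If the local observable $F$ depends only on ratios of gaps, then $\Cov(F,G\circ\tau^k)=\mathcal O(k^{-2-\gamma})$ for every local observable $G$.
\end{enumerate}
\end{corollary}

\begin{remark}
Sine$_2$ is the bulk limit of the Wishart and unitary invariant ensembles of \cite{SJ}. Theorem \ref{thm3} therefore describes their bulk gaps when $n\to\infty$ first and $k\to\infty$ afterwards. We claim uniformity in $n$ only for the circular ensemble.
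\end{remark}

\section{Outline of the Proof}

Even the static result is proved through the dynamics. We compute $\mathcal C(t,k)$ at a time $t$ slightly smaller than $k$, and we show that it has hardly changed since time $0$.

At a large time only the low spectrum of $-L$ matters. Let $\Psi$ have its spectrum near $1/T$, and put $\psi=(-L)^{-1}\Psi$. Then $\Cov(F,\Psi)=\E[\nabla F\cdot\nabla\psi]$. Lemma \ref{spec} shows that $\partial_j\psi=U(x_j)$, where $U$ is a random trigonometric polynomial with frequencies $\mathcal O(1/T)$. Lemma \ref{sample} bounds the derivatives of $U$ in terms of these samples. Near the block, the vector field $\nabla\psi$ is therefore close to a translation plus a dilation of strength $U'(x_0)$. The translation does not affect $F$, and the strength is nearly uncorrelated with the block. As a result, $F$ and $D(F)s_0$ have almost the same low spectral part (Lemma \ref{replace}).

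For the single gap $s_0$ we use a sum rule in the manner of Feynman \cite{Fe}. For each Fourier mode of the gaps we know the first moment of its spectral measure, a lower bound on its support, and a lower bound on its mass. Together these force the measure to concentrate near one point (Lemma \ref{linear}).

Finally, Lemma \ref{prop} shows that $\nabla P_tF$ has a finite weighted norm of order $9/4$. As $9/4>2$, the gradients coming from two distant blocks overlap too little to contribute at times much smaller than $k$ (Lemma \ref{short}).

\section{Proofs for the Circular Ensemble Case}

We write $A\lesssim B$ for $A\le C(\beta,d)B$. Vectors are indexed by labels modulo $n$ and are multiplied componentwise. We write $|u|$ for the Euclidean norm and $\|u\|_p$ for the $L^p$ norm of $|u|$. For matrices we use the Hilbert--Schmidt norm. Let $\tx_j\in(-n/2,n/2]$ be the representative of $x_j-x_0$ modulo $n$.

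The letter $Z$ denotes a nonnegative function of the gaps such that $\|Z\|_p\le C(p,\beta,d)$ for every finite $p$ and all $n\ge n_0(p,\beta)$. It may change from line to line and may depend on auxiliary parameters, but the moment bounds are uniform in them. Only finitely many $p$ will be used, and we assume that $n$ is large. For each of the remaining values of $n$, Theorems \ref{thm1} and \ref{thm2} are immediate: $k$ is bounded, and both $\mathcal C$ and $\Gamma_n$ decay exponentially in $t$ by Lemma \ref{spec}.

The density \eqref{density} vanishes on the boundary of the simplex and has an integrable gradient. Hence, for Lipschitz functions $f$ of the gaps,
\begin{equation}\label{ibp}
\E[\partial_jf]=-\E[b_jf],\qquad\sum_j\partial_jf=0.
\end{equation}
In particular, for a smooth local observable,
\begin{equation}\label{score}
\E\sum_{j<d}s_j\frac{\partial F}{\partial s_j}=\E\sum_{j=1}^d(x_j-x_0)\partial_jF=-\E\Bigl[F\Bigl(d+\sum_{j=1}^d(x_j-x_0)b_j\Bigr)\Bigr].
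\end{equation}
This shows that $\operatorname{div}(s\,p_d)\in L^1$. All our bounds will depend on $F$ and $G$ only through their supremum norms. By mollification and dominated convergence, we may thus assume that $F$ and $G$ are smooth and bounded by one.

\begin{lemma}[Rigidity]\label{rigid}
Let $\Xi=1+\sup_{j\ne0}|x_j-x_0-j|/|j|^{1/4}$. Then $\Pp(\Xi>r)\lesssim e^{-cr}$ for some $c=c(\beta)>0$, and $\E s_0^{-1-\beta/2}\lesssim1$. Moreover $\#\{j:|\tx_j|\le r\}\lesssim\Xi^2r$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Let $1\le j<n$, and let $N(y)$ be the number of points in $(y,y+j]$. Najnudel and Vir\'ag \cite{NV} proved that $\operatorname{Var}N(y)\le C(\beta)\log(2+j)$. Counting the labels $i$ with $x_i\le y$ and $x_{i+j}>y+j$ gives
\[
\sum_{i=0}^{n-1}(x_{i+j}-x_i-j)_+=\int_0^n(j-N(y))_+\,dy.
\]
Hence $\E|x_j-x_0-j|=\E|N(0)-j|\lesssim\sqrt{\log(2+j)}$. The density \eqref{density} is log-concave, and so is that of $x_j-x_0$ by Pr\'ekopa's theorem (for this approach to gaps, compare \cite{Jo}). A log-concave variable $X$ satisfies $\Pp(|X|>r\,\E|X|)\le Ce^{-cr}$, so a union bound gives the tail of $\Xi$. The counting bound holds because $|x_j-x_0|\le r$ implies $|j|\le\max(2r,(2\Xi)^{4/3})$.

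Since $\sin x/x$ is log-concave on $(0,\pi)$, the function $h(x)=p_1(x)/x^\beta$ is also log-concave. As $s_0$ has mean one and exponential tails, $h(y)\gtrsim1$ at some $y\in[1/2,C]$. If $x\le1/4$ and $h(x)\ge1$, then $h\gtrsim h(x)^{1/3}$ on the middle third of $[x,y]$. Because $\int p_1=1$, this forces $h(x)\lesssim1$, and the negative moment follows.
\end{proof}

Next we recall the spectrum of $L$. Let $\bar x=n^{-1}\sum_{j=0}^{n-1}x_j$ and $\zeta_j=e^{2\pi\ii(x_j-\bar x)/n}$. The elementary symmetric functions $e_1,\dots,e_{n-1}$ of the $\zeta_j$ are functions of the gaps. They satisfy $\overline{e_r}=e_{n-r}$ and $e_r\circ\tau=e^{-2\pi\ii r/n}e_r$. By a \emph{polynomial} we mean a polynomial in these functions. We use the following classical facts \cite{Su,HO}. Polynomials are dense in $L^2$. For a monomial $e^{\mathbf m}=\prod_re_r^{m_r}$ put
\[
\lambda_{\mathbf m}=\Bigl(\frac{2\pi}n\Bigr)^2\Bigl(\Bigl|\sum_rm_r\varpi_r\Bigr|^2+\frac\beta2\sum_rm_r\,r(n-r)\Bigr),
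\]
where $\varpi_r$ is the projection of $(1^r,0^{n-r})$ on the vectors of sum zero. Then $Le^{\mathbf m}+\lambda_{\mathbf m}e^{\mathbf m}$ is a linear combination of monomials $e^{\mathbf m'}$ with $\lambda_{\mathbf m'}<\lambda_{\mathbf m}$. Also, $e_1$ is an eigenfunction, with eigenvalue $\mathcal O(1/n)$.

By \eqref{ibp}, polynomials lie in the domain of the generator of $P_t$. The spectral subspace of $-L$ for $[0,E]$ is therefore the span of the monomials with $\lambda_{\mathbf m}\le E$. We write $\Pi_E$ for the spectral projection on $(0,E]$.

\begin{lemma}[Low spectrum]\label{spec}
\begin{enumerate}
\item The nonzero eigenvalues of $-L$ are at least $\pi^2\beta/n$.
\item If $f\circ\tau=e^{\ii q}f$ with $|q|\le\pi$, then the spectral measure of $f$ is supported in $[\varepsilon(q),\infty)$, where $\varepsilon(q)=\frac\beta2|q|(2\pi-|q|)$.
\item Let $\psi$ be real and in the range of $\Pi_E$. Then $\partial_j\psi=U(x_j)$ for all $j$, where $U$ is a real trigonometric polynomial of period $n$ and degree at most $nE/(\pi^2\beta)$. Its coefficients depend on the configuration.
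\end{enumerate}
\end{lemma}

\begin{proof}
Since $r(n-r)\ge\frac n2\min(r,n-r)$, a monomial with $\lambda_{\mathbf m}\le E$ involves only $e_r$ and $\overline{e_r}$ with $r\le M:=nE/(\pi^2\beta)$. This proves part 1. By Newton's identities such a monomial is a polynomial in the power sums $\sum_l\zeta_l^m$ with $|m|\le M$. Part 3 now follows from
\[
\partial_j\sum_l\zeta_l^m=\frac{2\pi\ii m}{n}\Bigl(\zeta_j^m-\frac1n\sum_l\zeta_l^m\Bigr).
\]
For part 2 write $q=2\pi m/n$. The function $f$ is orthogonal to $e^{\mathbf m}$ unless $\sum_rrm_r\equiv-m$ modulo $n$. The map $r\mapsto r(n-r)$ is subadditive on $\mathbb Z/n\mathbb Z$. So in that case $\sum_rm_rr(n-r)\ge|m|(n-|m|)$, and $\lambda_{\mathbf m}\ge\varepsilon(q)$.
\end{proof}

\begin{lemma}[Sampling]\label{sample}
Let $T_0(\beta)\le T\lesssim n$. Let $U$ be any trigonometric polynomial of period $n$ and degree at most $n/(\pi^2\beta T)$, and put $u_j=U(x_j)$. Then
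\[
|U^{(m)}(x)|\le Z\,T^{-m-1/2}|u|\qquad\text{for }|x-x_0|\le T,\quad m=0,1,2,
\]
where $Z$ does not depend on $U$.
\end{lemma}

\begin{proof}
Give the points $z_j$ weights $\sigma_j$, independent of the points, with the Dirichlet law of parameters $\beta/2$. By Killip and Nenciu \cite{KN}, the Verblunsky coefficients $\alpha_0,\dots,\alpha_{n-2}$ of $\sum_j\sigma_j\delta_{z_j}$ are independent, with densities proportional to $(1-|\alpha_l|^2)^{\beta(n-l-1)/2-1}$ on the disk. Let $\varphi$ be the orthonormal polynomial of degree $N=\lfloor n/2\rfloor$. The Szeg\H{o} recursion and rotation invariance give, for $|z|=1$ and $n\ge n_0(p,\beta)$,
\[
\E|\varphi(z)|^{2p}=\prod_{l<N}\E\Bigl(\frac{|1-\alpha_l|^2}{1-|\alpha_l|^2}\Bigr)^p=\prod_{l<N}\bigl(1+\mathcal O_{p,\beta}(1/n)\bigr)\le C(p,\beta).
\]
So $\Theta(y)=\E[\,|\varphi(e^{2\pi\ii y/n})|^2\mid\text{points}\,]$ has bounded moments at each fixed $y$.

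The measures $\sum_j\sigma_j\delta_{z_j}$ and $|\varphi(e^{\ii\theta})|^{-2}d\theta/2\pi$ have the same moments up to order $N$ \cite[Theorem 1.7.8]{Si}. For large $T_0$ the degree of $U$ is at most $N/2$, and therefore
\[
\int_0^n\frac{|U(y)|^2}{|\varphi(e^{2\pi\ii y/n})|^2}\,dy=n\sum_j\sigma_j|u_j|^2.
\]
Averaging over the weights and using Jensen's inequality, we get $\int_0^n|U|^2/\Theta\le|u|^2$.

The frequencies of $U$ are at most $2/(\pi\beta T)$. Hence $U=U*T^{-1}h(\cdot/T)$ for a Schwartz function $h$ depending only on $\beta$. Since $T\lesssim n$, the Cauchy--Schwarz inequality gives
\[
|U^{(m)}(x)|^2\lesssim T^{-2m-1}\,\overline\Theta(x)\,|u|^2,\qquad\overline\Theta(x)=\int_{\mathbb R}\frac{T\,\Theta(y)\,dy}{T^2+(x-y)^2}.
\]
We have $\overline\Theta(x)\lesssim\overline\Theta(x')$ when $|x-x'|\le T$, and $\overline\Theta(x_0)$ is a function of the gaps. Finally,
\[
\E\,\overline\Theta(x_0)^p=\E\sum_{j:\,x_j\in[0,1)}\overline\Theta(x_j)^p\le C^p\,\E\bigl[\#\{j:x_j\in[0,1)\}\,\overline\Theta(0)^p\bigr].
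\]
This is bounded, because the count has bounded variance.
\end{proof}

We now introduce the weights. Let $y_j$ be the distance from $x_j$ to the arc $[x_0,x_d]$ in $\mathbb R/n\mathbb Z$, and put
\[
\alpha=\tfrac94,\qquad\omega_j=y_j^\alpha,\qquad w_j=y_j+1+(x_d-x_0).
\]
Then $y_j\le|\tx_j|\le w_j$ and $1\le w_j\le y_j+Z$. By Lemma \ref{rigid}, for all $r\ge1$,
\begin{equation}\label{count}
\#\{j:w_j\le r\}\le Zr,\qquad\sum_{w_j\ge r}w_j^{-2}\le Z/r.
\end{equation}
For bounded $H$ in the form domain, define
\[
\|H\|_*=\|H\|_\infty+\|\omega\nabla H\|_2,\qquad H^\circ=\int_1^2P_tH\,dt.
\]
For a smooth local observable, $\|F\|_*=\|F\|_\infty$. The next lemma is an estimate of Davies--Gaffney type. Weighted estimates for the Helffer--Sj\"ostrand equation of the Riesz gas appear in \cite{Br}.

\begin{lemma}[Propagation]\label{prop}
Every polynomial satisfies $\|\nabla^2\psi\|_2\le\|L\psi\|_2$. If $\|H\|_*\le1$, then $|\nabla P_tH|\le t^{-1/2}$ and
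\begin{equation}\label{growth}
\|\omega\nabla P_tH\|_2\lesssim1+\int_0^t\nu+\Bigl(\int_0^t\nu^{1/\alpha}\Bigr)^\alpha,\qquad\nu(t)=\|Z\,\nabla P_tH\|_2,
\end{equation}
where $Z$ is a fixed power of $\Xi$. Furthermore,
\begin{equation}\label{circ}
|\nabla H^\circ|\le1,\qquad\|w^2\nabla H^\circ\|_{9/4}\lesssim1,\qquad\E\sum_{i,j}\omega_i^2(\partial_i\partial_jH^\circ)^2\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
\textsc{Part 1.} Put $a=-\kappa'>0$ and $a_{ij}=a(x_i-x_j)$. For $|x|\le n/2$ we have $a(x)\lesssim x^{-2}$ and $|a'(x)|\lesssim|x|^{-3}$. Let $\psi$ be a real polynomial and $u=\nabla\psi$. Then
\begin{equation}\label{comm}
\partial_jL\psi=Lu_j-\beta\sum_{i\ne j}a_{ij}(u_j-u_i).
\end{equation}
Every term is integrable, since $u_j=U(x_j)$ with $U$ smooth. It follows that $\frac12L|u|^2-u\cdot\nabla L\psi\ge0$. Polynomials form an algebra that is stable under $L$ and $P_t$, so the Bakry--\'Emery argument \cite[Theorem 4.7.2]{BGL} gives $2t|\nabla P_t\psi|^2\le P_t(\psi^2)$. By density this holds on $L^2$, which proves the pointwise gradient bound.

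Multiply \eqref{comm} by $\omega_j^2u_j$, sum over $j$, and use \eqref{ibp}. This gives
\begin{multline}\label{ims}
\E\sum_j\omega_j^2u_j\partial_jL\psi+\E\sum_j|\nabla(\omega_ju_j)|^2+\beta\,\E\sum_{i<j}a_{ij}(\omega_iu_i-\omega_ju_j)^2\\
=\E\sum_j|\nabla\omega_j|^2u_j^2+\beta\,\E\sum_{i<j}a_{ij}(\omega_i-\omega_j)^2u_iu_j.
\end{multline}
The same identity with $\omega$ replaced by $1$ proves $\|\nabla^2\psi\|_2\le\|L\psi\|_2$.

\textsc{Part 2.} We claim that the right side of \eqref{ims} is at most $\E[Z\,|\omega u|\,|w^{\alpha-1}u|]$. For the first sum this follows from $|\nabla\omega_j|^2\lesssim y_j^{2\alpha-2}\le\omega_jw_j^{\alpha-1}$.

For the second sum put $K_{ji}=a_{ij}(\omega_j-\omega_i)_+^2$, with $K_{jj}=0$. Since $\sum_iu_i=0$, that sum equals $\sum_{i,j}(K_{ji}-K_{j0})u_iu_j$. The distance from $x_i$ to $x_j$ is at least $|y_i-y_j|$, so we always have $K_{ji}\lesssim y_j^{2\alpha-2}$. If $w_i\le y_j/2$, we also have $|a_{ij}-a_{0j}|\lesssim w_i/y_j^3$ and $\omega_i\le\omega_jw_i/y_j$. Using $w_j\le y_j+w_i$, we conclude that for $y_j>0$,
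\[
|K_{ji}-K_{j0}|\lesssim y_j^{2\alpha-2}\min\Bigl(1,\frac{w_i}{y_j}\Bigr)\lesssim\omega_j\,M_{ji}\,w_i^{\alpha-1},\qquad M_{ji}=\frac{w_j^{\alpha-2}}{w_i^{\alpha-1}}\min\Bigl(1,\frac{w_i}{w_j}\Bigr).
\]
The terms with $y_j=0$ vanish. Consider the block of $M$ with $w_j\in[2^m,2^{m+1})$ and $w_i\in[2^l,2^{l+1})$. By \eqref{count}, its Hilbert--Schmidt norm is at most
\[
Z\,2^{(m-l)(\alpha-3/2)}\min(1,2^{l-m})\le Z\,2^{-|m-l|/4}.
\]
So the operator norm of $M$ is at most $Z$, and the claim follows.

\textsc{Part 3.} For fixed $n$ all the weights are bounded. By spectral truncation and the Hessian bound, the inequality just proved extends to $\psi=P_tH$ for $t>0$. Put $N(t)=\|\omega u\|_2$, which is continuous at $t=0$. We have $|w^{\alpha-1}u|\lesssim|\omega u|^{1-1/\alpha}|u|^{1/\alpha}+Z|u|$. H\"older's inequality therefore gives
\begin{equation}\label{ode}
\tfrac12(N^2)'+\E\sum_j|\nabla(\omega_ju_j)|^2\lesssim N\bigl(N^{1-1/\alpha}\nu^{1/\alpha}+\nu\bigr).
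\end{equation}
Thus $N^*=\sup_{[0,t]}N$ satisfies $N^*\lesssim1+(N^*)^{1-1/\alpha}\int_0^t\nu^{1/\alpha}+\int_0^t\nu$. This is \eqref{growth}, by Young's inequality.

Since $\nu(t)\lesssim t^{-1/2}$, we get $N\lesssim1$ on $[0,2]$, and so $\|w^\alpha\nabla P_tH\|_2\lesssim1$ on $[1,2]$. The second bound in \eqref{circ} follows from $|w^2v|\le|w^\alpha v|^{8/9}|v|^{1/9}$ with $v=\nabla H^\circ$. For the third, integrate \eqref{ode} over $[1,2]$ and use $\omega_i\nabla u_i=\nabla(\omega_iu_i)-u_i\nabla\omega_i$.
\end{proof}

The next two lemmas share the following setting. Let $T\ge T_0$, with $T_0$ a large constant, and let $\Psi$ be a real unit vector in the range of $\Pi_{1/T}-\Pi_{1/(2T)}$. If such a vector exists, then $T\lesssim n$ by Lemma \ref{spec}. Put $\psi=(-L)^{-1}\Psi$ and $u=\nabla\psi$. Let $U$ be given by Lemma \ref{spec}, and put $A=U'(x_0)$. Lemmas \ref{sample} and \ref{prop} give
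\begin{equation}\label{shell}
\|u\|_2\le\sqrt{2T},\qquad\|\nabla^2\psi\|_2\le1,\qquad\|A\|_p\lesssim T^{-1}\quad\text{for each fixed }p<2.
\end{equation}
We write $\cD f=\sum_j\tx_j\partial_jf$ for the derivative of $f$ along the dilation centered at $x_0$.

\begin{lemma}[Size of the low spectral part]\label{size}
If $\|H\|_*\le1$, then $\|\cD H^\circ\|_p\lesssim1$ for each fixed $p<9/4$, and
\begin{equation}\label{first}
\Cov(H,\Psi)=\E[A\,\cD H^\circ]+\mathcal O(T^{-3/2}).
\end{equation}
Moreover $\|\Pi_EH\|_2\lesssim E$ for all $E>0$.
\end{lemma}

\begin{proof}
By \eqref{count} we have $|\cD H^\circ|\le Z|w^2\nabla H^\circ|$, so the first claim follows from \eqref{circ}. Write $u_j=u_0+A\tx_j+\eta_j$. By Lemma \ref{sample},
\[
|\eta_j|\le ZT^{-5/2}w_j^2|u|\quad\text{if }w_j\le T,\qquad|\eta_j|\le|u_j|+ZT^{-3/2}w_j|u|\quad\text{if }w_j>T.
\]
Then \eqref{count} gives $|w^{-2}\eta|\le ZT^{-2}|u|$. The constant $u_0$ does not contribute to $\nabla H^\circ\cdot u$. Hence
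\[
\Cov(H^\circ,\Psi)=\E[\nabla H^\circ\cdot u]=\E[A\,\cD H^\circ]+\mathcal O\bigl(T^{-2}\,\E[Z\,|w^2\nabla H^\circ|\,|u|]\bigr).
\]
By \eqref{circ}, \eqref{shell} and H\"older's inequality, the main term is $\mathcal O(T^{-1})$ and the error is $\mathcal O(T^{-3/2})$.

On the spectral interval $(1/(2T),1/T]$, the map $H\mapsto H^\circ$ is multiplication by $1+\mathcal O(1/T)$. So the component of $H$ in this interval has norm $\mathcal O(1/T)$, and $\Cov(H-H^\circ,\Psi)=\mathcal O(T^{-2})$. This proves \eqref{first}. Summing over dyadic intervals proves the last claim for $E\le1/T_0$. For larger $E$ it is trivial.
\end{proof}

\begin{lemma}[Replacement by one gap]\label{replace}
If $F$ is a local observable with $\|F\|_\infty\le1$, then $|D(F)|\lesssim1$ and, for all $E>0$,
\[
\|\Pi_E(F-D(F)s_0)\|_2\lesssim E^{1+1/100},\qquad\|\Pi_Es_0\|_2\lesssim E.
\]
\end{lemma}

\begin{proof}
\textsc{Part 1.} We first show that the expectation in \eqref{first} factorizes:
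\begin{equation}\label{factor}
|\Cov(A,\cD F^\circ)|\lesssim T^{-1-1/84}.
\end{equation}
Let $K=\lfloor T^{5/6}\rfloor$ and $R=\lfloor T^{1/42}\rfloor$. For large $T_0$, both are at most $\min(n/4,T/2)$.

We approximate $A$ by $V=K^{-2}\sum_{j=1}^K(u_j-u_{j-K})$. The coefficients here are deterministic, with Euclidean norm $\mathcal O(K^{-3/2})$. So \eqref{shell} gives
\begin{equation}\label{V}
\|V\|_2\lesssim T^{-3/4},\qquad\|\nabla V\|_2\lesssim T^{-5/4}.
\end{equation}
On the event $\Xi\le K^{3/4}$, all the points involved are within distance $2K$ of $x_0$. Taylor's formula and Lemma \ref{sample} then give
\[
|V-A|\le ZT^{-3/2}|u|\,(K^{-3/4}+K/T).
\]
Off this event every fixed power of $T$ is at most $Z$, so the inequality holds there too. Therefore $\|V-A\|_p\lesssim T^{-7/6}$ for $p<2$.

We approximate $\cD F^\circ$ by $H=\sum_{|j|\le R}\chi(x_j-x_0)\,\partial_jF^\circ$, where $\chi(x)=\max(-2R,\min(x,2R))$. On the event $\Xi\le R^{3/4}/2$, we have $\chi(x_j-x_0)=\tx_j$ for $|j|\le R$, and $w_j\ge R/2$ for all other labels. By \eqref{count},
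\[
|\cD F^\circ-H|\le ZR^{-1/2}|w^2\nabla F^\circ|.
\]
As before, this also holds off the event. So $\|\cD F^\circ-H\|_p\lesssim R^{-1/2}$ and $\|H\|_p\lesssim1$ for $p<9/4$.

The function $H$ is in the form domain, and $\|H\|_\infty\lesssim R^{3/2}$. Its gradient is
\[
\partial_iH=\sum_{|j|\le R}\chi(x_j-x_0)\,\partial_i\partial_jF^\circ+\xi_i,
\]
where $|\xi|\lesssim R^{1/2}$ and $\xi$ is supported on $|i|\le R$. For these labels $\omega_i\le ZR^\alpha$. Thus \eqref{circ} gives $\|H\|_*\lesssim R^3$, and Lemma \ref{size} applies to $H$. Splitting the spectrum at $E=T^{-1/3}$ and using \eqref{V}, we get
\[
|\Cov(V,H)|\le\|V\|_2\|\Pi_EH\|_2+E^{-1/2}\|\nabla V\|_2\|H\|_2\lesssim R^3T^{-13/12}.
\]
The two approximations change the covariance by $\mathcal O(T^{-7/6}+T^{-1}R^{-1/2})$. This proves \eqref{factor}.

\textsc{Part 2.} Next we show that
\begin{equation}\label{ident}
D(F)=\E\,\cD F^\circ+\mathcal O(n^{-1/2}),
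\end{equation}
which also gives $|D(F)|\lesssim1$. Put $z=\bar x-(n-1)/2$, so that $|x_0-z|\le\Xi n^{1/4}$. The function
\[
\psi_1=-\Bigl(\frac n{2\pi}\Bigr)^2\sum_j\cos\frac{2\pi(x_j-z)}n
\]
is the real part of a multiple of $e_1$. It is thus an eigenfunction with eigenvalue $\mathcal O(1/n)$, and
\begin{equation}\label{eigen}
\E[\nabla\psi_1\cdot\nabla F^\circ]=(1+\mathcal O(1/n))\,\E[\nabla\psi_1\cdot\nabla F].
\end{equation}
Let $\phi(x)=\frac n{2\pi}\sin\frac{2\pi x}n$. Then $\partial_j\psi_1-\partial_0\psi_1=\phi(x_j-z)-\phi(x_0-z)$, and
\[
|\phi(x_0-z+x)-\phi(x_0-z)-x|\lesssim|x|^3n^{-2}+Z|x|n^{-3/2}.
\]
Take $x=\tx_j$ and divide by $w_j^2$. The resulting vector has Euclidean norm at most $Zn^{-1/2}$. By \eqref{circ}, the left side of \eqref{eigen} is $\E\,\cD F^\circ+\mathcal O(n^{-1/2})$.

For the right side put $\delta_j=\phi(x_j-z)-\phi(x_0-z)-(x_j-x_0)$ for $1\le j\le d$. By \eqref{ibp} and \eqref{score},
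\[
\E[\nabla\psi_1\cdot\nabla F]-D(F)=-\E\Bigl[F\sum_{j=1}^d(\partial_j\delta_j+b_j\delta_j)\Bigr].
\]
Here $|\delta_j|+|\partial_j\delta_j|\le Zn^{-3/2}$ and $|b_j|\le\beta n(s_{j-1}^{-1}+s_j^{-1})$. By the negative moment in Lemma \ref{rigid}, the expectation is $\mathcal O(n^{-1/2})$. This proves \eqref{ident}.

\textsc{Part 3.} Since $T\lesssim n$, equations \eqref{first}, \eqref{factor} and \eqref{ident} give
\[
\Cov(F,\Psi)=D(F)\,\E A+\mathcal O(\|F\|_\infty T^{-1-1/84}).
\]
Apply this also to $\min(s_0,\log^2T)$. Its coefficient $D$ is $\E[s_0;\,s_0<\log^2T]$. As $s_0$ has exponential tails, we obtain $\Cov(s_0,\Psi)=\E A+\mathcal O(T^{-1-1/100})$. Hence $|\Cov(s_0,\Psi)|\lesssim T^{-1}$ and $|\Cov(F-D(F)s_0,\Psi)|\lesssim T^{-1-1/100}$. Summing over dyadic intervals finishes the proof.
\end{proof}

\begin{lemma}[One gap at long times]\label{linear}
For $t\ge1$ and all $k$, we have $\Cov(s_0,P_ts_k)=\Gamma_n(t,k)+\mathcal O(t^{-5/2})$.
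\end{lemma}

\begin{proof}
Let $q$ range over the nonzero points of $\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. Put $\hat s=\sum_{j=0}^{n-1}e^{-\ii qj}s_j$, and let $S_q$ be the spectral measure of $\hat s/\sqrt n$ for $-L$. Its mass is $S(q)=\E|\hat s|^2/n$. By shift invariance,
\begin{equation}\label{fourier}
\Cov(s_0,P_ts_k)=\frac1n\sum_qe^{\ii qk}\int e^{-t\lambda}S_q(d\lambda).
\end{equation}
Since $\partial_j\hat s=(e^{\ii q}-1)e^{-\ii qj}$, we have $\int\lambda\,S_q(d\lambda)=|e^{\ii q}-1|^2$. By Lemma \ref{spec}, $S_q$ is supported in $[\varepsilon(q),\infty)$. Hence $\varepsilon(q)S(q)\le|e^{\ii q}-1|^2$. We claim that this is nearly an equality:
\begin{equation}\label{lower}
\varepsilon(q)S(q)\ge|e^{\ii q}-1|^2\bigl(1-C|q|^{1/2}\bigr).
\end{equation}

We use the Cram\'er--Rao inequality. Let $\rho$ be smooth, with $0\le\rho\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
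\[
Y(x)=\frac{\sum_{l\in\mathbb Z}\rho(x-x_l)e^{\ii ql}}{\sum_{l\in\mathbb Z}\rho(x-x_l)},\qquad v_j=Y(x_j),\qquad W=-\sum_j(\partial_jv_j+b_jv_j).
\]
For $|x-x_j|\le1$ the denominator is at least one, and only labels with $|l-j|\le Z$ appear. For such $x$,
\begin{equation}\label{Y}
|Y(x)-e^{\ii qj}|+|Y'(x)|+|\nabla v_j|\le Z|q|.
\end{equation}
Therefore $\E[W\hat s]=\E\sum_jv_j\partial_j\hat s=n(e^{\ii q}-1)(1+\mathcal O(|q|))$.

The function $W$ is smooth on the closed simplex, because $\sum_jb_jv_j=\beta\sum_{i<j}\kappa(x_j-x_i)(Y(x_j)-Y(x_i))$. Two applications of \eqref{ibp} give
\begin{equation}\label{W}
\E|W|^2=\E\sum_{i,j}\partial_iv_j\,\overline{\partial_jv_i}+\beta\,\E\sum_{i<j}a_{ij}|v_i-v_j|^2.
\end{equation}
The first term is $\mathcal O(nq^2)$. For the second we use, for $1\le|l|\le n/2$,
\begin{equation}\label{pair}
\sqrt{a_{0l}}\,|v_l-v_0|\le\sqrt{a(l)}\,|e^{\ii ql}-1|+Z|q||l|^{-3/4}.
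\end{equation}
If $\Xi\le|l|^{3/4}/2$, this follows from \eqref{Y} and $\sqrt{a_{0l}}\le\sqrt{a(l)}+C\Xi|l|^{-7/4}$. Otherwise $|l|\le Z$, and the left side is at most $Z|q|$. To see this, use the bound on $Y'$ when $|\tx_l|\le1$, and $a_{0l}\lesssim1$ when $|\tx_l|>1$.

Now $\sum_{l=1}^{n-1}a(l)|e^{\ii ql}-1|^2=|q|(2\pi-|q|)$ and $\sum_{l\ne0}|l|^{-3/2}<\infty$. So \eqref{W}, \eqref{pair}, shift invariance and Minkowski's inequality give $\E|W|^2\le n\varepsilon(q)(1+C|q|^{1/2})$. The claim \eqref{lower} follows from $|\E[W\hat s]|^2\le\E|W|^2\,\E|\hat s|^2$.

Consequently $S(q)=|q|/(\pi\beta)+\mathcal O(|q|^{3/2})$ and $\int(\lambda-\varepsilon(q))S_q(d\lambda)\lesssim|q|^{5/2}$. For $\lambda\ge\varepsilon$ we have $0\le e^{-t\varepsilon}-e^{-t\lambda}\le t(\lambda-\varepsilon)e^{-t\varepsilon}$. Also $\varepsilon(q)=\pi\beta|q|+\mathcal O(q^2)$ and $\varepsilon(q)\ge\pi\beta|q|/2$. Thus
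\[
\int e^{-t\lambda}S_q(d\lambda)=\frac{|q|}{\pi\beta}e^{-\pi\beta t|q|}+\mathcal O\bigl((|q|^{3/2}+t|q|^{5/2})e^{-\pi\beta t|q|/2}\bigr).
\]
Insert this in \eqref{fourier}. The errors contribute $\mathcal O(t^{-5/2})$, and so does the extension of the main sum to all $q\in\frac{2\pi}n\mathbb Z$. The extended sum is $\Gamma_n(t,k)$, because $\sum_{m\ge1}me^{-2mz}=1/(4\sinh^2z)$ for $\Re z>0$.
\end{proof}

\begin{lemma}[Short times]\label{short}
If $4d\le|k|\le n/2$, $1\le T\le|k|$ and $0\le t\le T$, then
\[
|\mathcal C(t,k)-\mathcal C(T,k)|\lesssim|k|^{-9/4}\,T^{1/4+\gamma}.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $k>0$. Put $u=\nabla P_tF$ and $u'=\nabla P_t(G\circ\tau^k)$, so that
\[
\frac{d}{dt}\,\mathcal C(2t,k)=-2\,\E[u\cdot u'].
\]
For $t\le1$, Lemma \ref{prop} gives $\|u\|_2\le t^{-1/2}$ and $\|\omega u\|_2\lesssim1$. For $t\ge1$, Lemma \ref{size} and the spectral theorem give $\|u\|_2\lesssim t^{-3/2}$. Since $|u|\le1$ for these $t$, H\"older's inequality yields $\nu(t)\lesssim t^{-3/2+\gamma}$. Then \eqref{growth} gives $\|\omega u\|_2\lesssim t^{3/4+\gamma}$.

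The same bounds hold for $u'$, with the weight $\omega'$ of the arc $[x_k,x_{k+d}]$. Hence $X=|\omega u||u'|+|u||\omega'u'|$ satisfies
\[
\E X\lesssim\min(t^{-1/2},\,t^{-3/4+\gamma}).
\]

Let $\varrho=\min(x_k-x_d,\,x_n-x_{k+d})$ be the distance between the two arcs. Every point is at distance at least $\varrho/2$ from one of them, so $|u\cdot u'|\lesssim\varrho^{-\alpha}X$. Combining this with $|u\cdot u'|\le1/t$, we also have $|u\cdot u'|\lesssim\varrho^{-1/4}X^{1/9}t^{-8/9}$. By Lemma \ref{rigid}, $\E\varrho^{-1}\lesssim1$, and $\Pp(\varrho<k/2)$ decays faster than any power of $k$. Use the first bound on $\{\varrho\ge k/2\}$, and the second with H\"older's inequality on the complement. We obtain
\[
\E|u\cdot u'|\lesssim k^{-9/4}t^{-3/4+\gamma}+k^{-10}t^{-17/18}.
\]
Integrating over $t\le T$ proves the lemma.
\end{proof}

\textsc{Proof of Theorem \ref{thm1}.} Let $\widetilde F$ be $F-D(F)s_0$ minus its mean, and define $\widetilde G$ in the same way. For $t\ge1$, Lemma \ref{replace} and the spectral theorem give
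\[
\|P_{t/2}\widetilde F\|_2+\|P_{t/2}\widetilde G\|_2\lesssim t^{-1-1/100},\qquad\|P_{t/2}(s_0-1)\|_2\lesssim t^{-1}.
\]
The shift is unitary and commutes with $P_t$. By the Cauchy--Schwarz inequality and Lemma \ref{linear}, we get for every $k$
\begin{equation}\label{long}
\mathcal C(t,k)=D(F)D(G)\,\Gamma_n(t,k)+\mathcal O(t^{-2-1/100}),\qquad t\ge1.
\end{equation}

Let $4d\le|k|\le n/2$ and $T=|k|^{249/250}$. Then $T^{-2-1/100}$ and $|k|^{-9/4}T^{1/4+\gamma}$ are both at most $|k|^{-2-\gamma}$. Also $|\partial_t\Gamma_n(t,k)|\lesssim|k|^{-3}$, and $T|k|^{-3}\le|k|^{-2-\gamma}$. Apply \eqref{long} at time $T$, and then Lemma \ref{short}. This gives
\begin{equation}\label{final}
\mathcal C(t,k)=D(F)D(G)\,\Gamma_n(t,k)+\mathcal O(|k|^{-2-\gamma}),\qquad0\le t\le|k|^{249/250}.
\end{equation}
At $t=0$ this is the theorem, since $\Gamma_n(0,k)=-1/(\beta n^2\sin^2(\pi k/n))$. The bound on $D(F)$ is part of Lemma \ref{replace}, and it makes the cases $k<4d$ trivial. \qquad$\square$

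\section{Proof for the Dyson Brownian Motion Case}

The estimates of Section 3 already cover the whole range of $t$ and $k$.

\medskip
\textsc{Proof of Theorem \ref{thm2}.} Put $r=t+|k|$, and suppose first that $t\ge\max(1,|k|^{249/250})$. Then $t\gtrsim r^{249/250}$, so the error in \eqref{long} is $\mathcal O(r^{-2-\gamma})$. Next suppose that $|k|\ge4d$ and $t\le|k|^{249/250}$. Then $r\le2|k|$, and \eqref{final} applies. In the remaining cases $1\le r\lesssim1$, and $\mathcal C(t,k)$, $D(F)$, $D(G)$ and $\Gamma_n(t,k)$ are all bounded. \qquad$\square$

\medskip
\textsc{Proof of Corollary \ref{cor1}.} Take $G=F$. Then $\operatorname{Var}(P_tF)=\mathcal C(2t,0)$, and as $t/n\to0$,
\[
\Gamma_n(2t,0)=\frac1{\beta n^2\sinh^2(2\pi^2\beta t/n)}=\frac{1+o(1)}{4\pi^4\beta^3t^2}.\qquad\square
\]

\section{Proof for the Sine$_\beta$ Process Case}

The constant in Theorem \ref{thm1} does not depend on $n$, so we can let $n\to\infty$. Since $F$ and $G$ are only measurable, we need convergence in a strong sense. A subscript $n$ now marks the quantities of the circular ensemble.

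\begin{lemma}\label{limit}
For every $m$, the law of $(s_0,\dots,s_{m-1})$ converges in total variation to its Sine$_\beta$ counterpart. Moreover $\operatorname{div}(s\,p_{d,n})\to\operatorname{div}(s\,p_d)$ in $L^1$.
\end{lemma}

\begin{proof}
For bounded continuous $f$ we have
\[
\E_nf(s_0,\dots,s_{m-1})=\E_n\sum_{j:\,x_j\in[0,1)}f(s_j,\dots,s_{j+m-1}).
\]
The same formula defines the Palm law of Sine$_\beta$. The point processes converge in law, and the number of terms is bounded in $L^2$. So the laws of the gaps converge weakly.

The limit law has a density. Indeed, the points of Sine$_\beta$ in a bounded interval have a density conditionally on the points outside \cite{DHLM}. Log-concave densities whose laws converge weakly to a law with a density converge in $L^1$ \cite[Proposition 2]{CS}. This proves the first claim.

For the second claim take $G=1-e^{-s_0}$. Then $D_n(G)=\E_n[s_0e^{-s_0}]$ has a positive limit. For fixed $k$, the first claim shows that $\Cov_n(F,G\circ\tau^k)$ converges uniformly over $\|F\|_\infty\le1$. Theorem \ref{thm1} therefore gives
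\[
\limsup_{n,n'\to\infty}\ \sup_{\|F\|_\infty\le1}|D_n(F)-D_{n'}(F)|\lesssim k^{-\gamma}.
\]
As $k$ is arbitrary, $\operatorname{div}(s\,p_{d,n})$ is a Cauchy sequence in $L^1$. Its limit in the sense of distributions is $\operatorname{div}(s\,p_d)$.
\end{proof}

\textsc{Proof of Theorem \ref{thm3}.} Fix $k$ and let $n\to\infty$ in Theorem \ref{thm1}, using Lemma \ref{limit} with $m=k+d$. \qquad$\square$

\medskip
\textsc{Proof of Corollary \ref{cor2}.} The function $xp_1(x)$ is absolutely continuous, and $D(\mathbf 1_{\{s_0\le x\}})=-xp_1(x)$. This gives part 1.

The function $\operatorname{div}(s\,p_d)$ has integral zero. So the supremum of $|D(\mathbf 1_A)|$ over events $A$ is half of its $L^1$ norm. This norm is positive, because no probability density is invariant under dilations. This gives part 2.

In part 3 we have $D(F)=0$ by \eqref{defD}. \qquad$\square$

\section{Conclusion}

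We can now answer the two questions of the introduction. For every $\beta>0$, two blocks of Sine$_\beta$ gaps of fixed length, $k$ labels apart, decorrelate at the exact rate $k^{-2}$. The rescaled correction has rank one, and each block enters only through its derivative under dilation. The circular ensemble obeys the same law at all distances, with $k$ replaced by the chord length $\frac n\pi\sin\frac{\pi k}n$. The same coefficient governs the $t^{-2}$ relaxation of the stationary dynamics.

We have not tried to optimize $\gamma$, and we have not treated blocks whose length grows with $k$. A version that is uniform in $n$ for the Wishart ensemble, or for a general potential, remains to be proved. The Wishart case seems the closer one, since its generator is also triangular on symmetric polynomials.

\end{document}
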